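\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\Cf}{C_{\mathrm{FD}}}
\newcommand{\Ch}{C_{\mathrm{HD}}}

\begin{document}
\title{The Half-duplex Loss in Gaussian\\ Two-way Diamond Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the half-duplex loss is recovered by two-way relaying in a reciprocal Gaussian diamond channel with $n$ single-antenna nodes. We compare the half-duplex two-way sum capacity with the full-duplex one-way capacity, up to additive gaps that do not depend on the link SNRs. For any number of non-interfering relays, with or without a direct link, the two are equal. With two interfering relays the loss is still fully recovered, but with three it need not be. For arbitrary gains the ratio lies between $1/2$ and $2$, and neither constant can be improved uniformly in $n$. Our main result concerns arbitrary link SNRs and independent uniform phases. With high probability the ratio is then at most $1$, and its worst-case value is $1/2+\Theta(\sqrt{\log\log n/\log n})$. In the same setting, the worst-case ratio of the one-way half-duplex and full-duplex capacities is $1/4+\Theta(\sqrt{\log\log n/\log n})$. Half-duplex operation can therefore cost a factor approaching four.
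\end{abstract}

\section{Introduction}
In a diamond channel, two terminals $A$ and $B$ are connected through a layer of relays. For one-way traffic and two half-duplex relays, the capacity is known to within a constant gap \cite{BMK}. The two-way channel was introduced by Prathyusha, Bhashyam and Thangaraj \cite{PBT}. They gave cutset bounds and compute-and-forward protocols for the basic channel, for the channel with a direct link, and for the channel with interfering relays. A deterministic two-way diamond channel and some Gaussian special cases were treated in \cite{AAW}.

A standard motivation for two-way relaying is that it wins back the rate lost to half-duplex operation \cite{RW}. A single relay listens half of the time and transmits half of the time, but serves two flows in each phase. At high SNR, the two flows together carry as much as one flow through a full-duplex relay.

For general networks, noisy network coding (NNC) achieves the cutset bound to within a gap linear in the number of nodes, with full-duplex \cite{NNC} or half-duplex \cite{CTKS} nodes. At high SNR, cut values reduce to maximum-weight matchings \cite{CTKS}. These results express each capacity approximately as an optimization over cuts and states. They do not say how the half-duplex and full-duplex optima compare. Worst-case ratios are known for a different comparison, that of a network with its subnetworks \cite{NOF,CEFT}.

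In this paper, we ask whether two-way relaying always recovers the half-duplex loss. We study the three channels of \cite{PBT}, with $n-2$ relays in place of two. Let $\Cs$ be the half-duplex two-way sum capacity. Let $\Ch$ and $\Cf$ be the one-way capacities with half-duplex and full-duplex nodes. For reciprocal gains, and up to additive gaps independent of the SNRs, we prove the following.
\begin{itemize}
\item If the relays do not interfere, then $\Cs=\Cf$, with or without a direct link. Two states suffice for any $n$.
\item With two interfering relays, $\Cs\ge\Cf$. With three, $\Cs/\Cf$ can be $7/8$.
\item For all gains, $\Cf/2\le\Cs\le2\Cf$. Neither constant can be improved uniformly in $n$.
\item For independent uniform phases, with high probability $\Cs\le\Cf$, and the worst ratios over all link SNRs are
\[
\frac{\Cs}{\Cf}=\frac12+\Theta(\varepsilon_n),\qquad
\frac{\Ch}{\Cf}=\frac14+\Theta(\varepsilon_n),
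\]
where $\varepsilon_n=\sqrt{\log\log n/\log n}$.
\end{itemize}

The last statement is the main result. The lower bounds $1/2$ and $1/4$ follow from the usual random-cut argument. To our knowledge, neither their tightness nor the order of the excess has been established before.

The proofs use ideas from the study of maximum cuts. Acyclic digraphs in which no directed cut holds much more than a quarter of the arcs are known \cite{ABGLS}. They do not directly give bad wireless networks, because a single-antenna node cannot saturate many links of similar strength. We therefore use many widely separated strengths, in a layout reminiscent of the multi-scale digraphs of \cite{CMM}. For the matching lower bound, we combine polymatroidal flows \cite{LM,CKRV} with a weighted version of the vector construction of \cite{CKLMST}.

\section{Two-way Diamond Channel with Many Relays}
The node set $V$ consists of $A$, $B$ and $n-2$ relays, with $n\ge4$. Each node has one antenna and unit average power. A link $e=uv$ has a fixed complex gain $h_{uv}=h_{vu}$, known to all nodes. Its SNR is $\gamma_e=|h_e|^2$ and its \emph{weight} is $a_e=C(\gamma_e)$, where $C(\gamma)=\log(1+\gamma)$. Logarithms are to base 2, and an absent link has gain zero. In the basic channel only terminal-relay links are present. Statements that do not specify a topology allow all links.

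A \emph{state} is the set $T\subseteq V$ of transmitting nodes. Nodes in $T$ receive nothing, and each $v\notin T$ receives
\[
Y_v=\sum_{u\in T}h_{uv}X_u+Z_v,
\]
with independent $\mathcal{CN}(0,1)$ noises. For two relays, $\{R_1,R_2\}$ and $\{A,B\}$ are states 13 and 14 of \cite{PBT}. A \emph{schedule} $\mu$ is a probability law on states. In the full-duplex network, every node hears all the other nodes at all times.

The rates from $A$ to $B$ and from $B$ to $A$ are $R_a$ and $R_b$. Over the half-duplex capacity region, $\Cs$ is the maximum of $R_a+R_b$ and $\Ch$ is the maximum of $R_a$. Encoders may adapt their signals and their modes to what they have received.

For disjoint $X,Y\subseteq V$, let $H$ be the gain matrix from $X$ to $Y$ and put
\[
\rho(X,Y)=\log\det(I+HH^*).
\]
Let $\nu(X,Y)$ be the largest weight of a matching between $X$ and $Y$. Both functions are monotone, and both are symmetric by reciprocity.

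A \emph{cut} is a set $S$ with $A\in S$ and $B\notin S$. For $\phi\in\{\rho,\nu\}$, write $\phi(S)=\phi(S,S^c)$ and
\begin{align*}
\phi_T^+(S)&=\phi(S\cap T,\,S^c\setminus T),\\
\phi_T^-(S)&=\phi(S^c\cap T,\,S\setminus T),\\
\phi_T(S)&=\phi_T^+(S)+\phi_T^-(S).
\end{align*}
The full-duplex, one-way and two-way cut values are
\begin{align*}
F_\phi&=\min_S\phi(S),\\
D_\phi&=\max_\mu\min_S\E_{T\sim\mu}\,\phi_T^+(S),\\
U_\phi&=\max_\mu\min_S\E_{T\sim\mu}\,\phi_T(S).
\end{align*}
Symmetry gives $\phi_T^-=\phi_{T^c}^+$. Replacing $T$ by $T^c$ with probability $1/2$ therefore shows that
\begin{equation}\label{eq:UD}
U_\phi\le2D_\phi .
\end{equation}

Let $\partial X$ be the set of links with exactly one end in $X$. The links of $\partial T$ are \emph{active} in state $T$. The terms $\nu_T^+(S)$ and $\nu_T^-(S)$ involve disjoint sets of nodes, so
\begin{equation}\label{eq:match}
\nu_T(S)=\text{max. weight of a matching in }\partial S\cap\partial T .
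\end{equation}

By \emph{random phases} we mean that the SNRs are given and the link phases are drawn once, independently and uniformly. The next lemma is a finite-SNR form of the matching approximation in \cite{CTKS}.

\begin{lemma}\label{lem:phase}
For all gains, $\rho\le\nu+n\log n$. For random phases and $0<\delta<1$, with probability at least $1-\delta$,
\[
\rho(X,Y)\ge\nu(X,Y)-9n-4\log(1/\delta)
\]
for all disjoint $X,Y$.
\end{lemma}
\begin{IEEEproof}
By the Cauchy--Binet formula, $2^\rho$ is the sum of $|\det H'|^2$ over the square submatrices $H'$ of $H$, where the empty submatrix contributes 1. There are at most $2^n$ terms. A term of order $k\le n/2$ is at most $(k!)^22^\nu\le(n/2)^n2^\nu$. This proves the first claim.

If $z$ is uniform on the unit circle and $\zeta\in\mathbb C$, then $|z-\zeta|\ge|\sin\theta|$ for a uniform angle $\theta$. Hence $\E|z-\zeta|^{-1/2}\le2$. Let $q(z_1,\dots,z_k)$ have degree at most one in each variable, and let the coefficient of $z_1\cdots z_k$ have modulus one. Writing $q=q_1\cdot(z_1+q_0/q_1)$, with $q_0,q_1$ free of $z_1$, we get by induction $\E|q|^{-1/2}\le2^k$ for independent uniform $z_i$.

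Take an optimal matching between $X$ and $Y$, and keep its $k$ links with $\gamma_e\ge1$. The product $\Pi$ of their SNRs satisfies $\log\Pi\ge\nu-n/2$. Let $H'$ be the submatrix on their ends. With all other phases fixed, $\det H'/\sqrt\Pi$ is a polynomial of the above form. By Markov's inequality,
\[
\Pr\{|\det H'|^2<2^{-t}\Pi\}\le2^{n/2-t/4}.
\]
Take $t=8.5n+4\log(1/\delta)$ and a union bound over the $3^n$ pairs $(X,Y)$.
\end{IEEEproof}

\section{Sum Capacity Outer Bound}
We begin with the cutset bound, in a form that allows power control and data-dependent switching. The argument is standard \cite{CTKS}.

\begin{proposition}\label{prop:outer}
For every achievable $(R_a,R_b)$ there is a schedule such that, for all cuts $S$,
\[
R_a\le\E\rho_T^+(S)+3n,\qquad R_b\le\E\rho_T^-(S)+3n .
\]
Also, $\Cf\le F_\rho+3n$.
\end{proposition}
\begin{IEEEproof}
Treat the mode of each node as part of its input. The cutset bound gives a single joint law of $(X_V,T)$, the time average over the code, that serves for all cuts. The modes carry at most $n$ bits, so
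\[
R_a\le n+\E\log\det(I+H\Gamma H^*).
\]
Here $H$ is the gain matrix from $S\cap T$ to $S^c\setminus T$, and $\Gamma$ is the second-moment matrix of $X_{S\cap T}$ given $T$. Replacing $\Gamma$ by $I+\Gamma$ gives
\begin{align*}
\det(I+H\Gamma H^*)&\le\det(I+\Gamma)\det\big((I+\Gamma)^{-1}+H^*H\big)\\
&\le e^{\operatorname{tr}\Gamma}\det(I+H^*H).
\end{align*}
Since $\E\operatorname{tr}\Gamma\le n$, the bound on $R_a$ follows. The other two bounds are proved in the same way.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
For all gains, $U_\rho\le2F_\rho$ and $U_\nu\le F_\nu$.
\end{theorem}
\begin{IEEEproof}
Monotonicity gives $\rho_T^\pm(S)\le\rho(S)$, and (\ref{eq:match}) gives $\nu_T(S)\le\nu(S)$.
\end{IEEEproof}

\section{Protocols and Achievable Rates}
\subsection{NNC with complementary states}
We use \cite[Theorem 2]{NNC}, with the state as the time-sharing variable. Let the inputs be independent given $T$, and let $\hat Y_v$ be a compressed version of $Y_v$. The theorem says that $(R_a,R_b)$ is achievable if, for all cuts $S$,
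\begin{align*}
R_a<{}&I(X_S;\hat Y_{S^c},Y_B\,|\,X_{S^c},T)\\
&-I(Y_S;\hat Y_S\,|\,X_V,\hat Y_{S^c},Y_B,T),
\end{align*}
and the same holds for $R_b$ with the terminals exchanged.

Take $\mathcal{CN}(0,1)$ inputs, and form $\hat Y_v$ by adding independent $\mathcal{CN}(0,1)$ noise to $Y_v$. The first term is at least $\E\rho_T^+(S)-|S^c|$ and the second is at most $|S|$. Each direction thus comes within $n$ bits of its minimum cut. The same holds in the full-duplex network.

Given a schedule, we split the time of each state $T$ equally between $T$ and $T^c$. Both directions then have cut values $\E\rho_T(S)/2$. Together with Proposition \ref{prop:outer}, this gives
\begin{equation}\label{eq:approx}
\begin{aligned}
F_\rho-n&\le\Cf\le F_\rho+3n,\\
D_\rho-n&\le\Ch\le D_\rho+3n,\\
U_\rho-2n&\le\Cs\le U_\rho+6n .
\end{aligned}
\end{equation}
The last lower bound is achieved with $R_a=R_b$.

Put $\kappa=2n\log n+24n+8\log(1/\delta)$. For random phases, Lemma \ref{lem:phase} shows that, with probability at least $1-\delta$,
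\begin{equation}\label{eq:generic}
|\Cf-F_\nu|,\ |\Ch-D_\nu|,\ |\Cs-U_\nu|\ \le\ \kappa .
\end{equation}

\subsection{Uniform schedule}
Our baseline uses all $2^n$ states equally often.

\begin{proposition}\label{prop:uniform}
For all gains, $D_\rho\ge F_\rho/4$ and $U_\rho\ge F_\rho/2$.
\end{proposition}
\begin{IEEEproof}
By Fischer's determinant inequality, $\rho$ is subadditive in each argument. Splitting both $S$ and $S^c$ according to $T$ bounds $\rho(S)$ by a sum of four terms, two of which are $\rho_T^\pm(S)$. For uniform $T$, the four terms have the same law.
\end{IEEEproof}

\subsection{Two-state schedule}
For the basic channel, it is enough to alternate between $\{A,B\}$ and the set of all relays.

\begin{theorem}\label{thm:basic}
If only terminal-relay links are present, then $U_\rho=F_\rho$, and the state $\{A,B\}$ attains $U_\rho$. Hence $|\Cs-\Cf|\le7n$.
\end{theorem}
\begin{IEEEproof}
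For a cut $S$, let $x$ be the total SNR from $A$ to the relays in $S^c$. Let $y$ be the total SNR from $B$ to the relays in $S$. Then $\rho(S)=C(x)+C(y)$. In any state, the links at $A$ contribute to only one of $\rho_T^\pm(S)$, and they contribute at most $C(x)$. Similarly, the links at $B$ contribute at most $C(y)$. So $\rho_T(S)\le\rho(S)$, with equality for $T=\{A,B\}$. Now apply (\ref{eq:approx}).
\end{IEEEproof}

\section{Diamond Channel with a Direct Link}
We now add the link $AB$, and keep the relays non-interfering.

\begin{theorem}\label{thm:direct}
If there are no links between relays, then $F_\rho-1\le U_\rho\le F_\rho$. Hence $|\Cs-\Cf|\le7n$.
\end{theorem}
\begin{IEEEproof}
With $x$ and $y$ as above, the Cauchy--Binet formula gives
\[
\rho(S)=\log\big((1+x)(1+y)+\gamma_{AB}\big).
\]
If $A$ and $B$ are in the same mode, the direct link is inactive and $\rho_T(S)\le C(x)+C(y)$. Otherwise one of $\rho_T^\pm(S)$ involves only relays and vanishes. In both cases $\rho_T(S)\le\rho(S)$.

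Let $F_0$ be the value of $F_\rho$ without the direct link. The state $\{A,B\}$ gives $U_\rho\ge F_0$, and the state $\{A\}$ gives $U_\rho\ge a_{AB}$. Finally,
\[
F_\rho=\log(2^{F_0}+\gamma_{AB})\le1+\max\{F_0,a_{AB}\}.
\]
\end{IEEEproof}

\section{Diamond Channel with Interfering Relays}
In this section all links are allowed.

\subsection{Two Relays}
\begin{theorem}\label{thm:two}
For $n=4$ and all gains, some state $T$ satisfies $\min_S\rho_T(S)\ge F_\rho-2$. Hence $\Cs\ge\Cf-22$.
\end{theorem}
\begin{IEEEproof}
A cut with a single node on one side has $2^{\rho(S)}\le3\cdot2^{\nu(S)}$. For a $2\times2$ cut with perfect matchings $\{e,e'\}$ and $\{g,g'\}$,
\begin{align*}
2^{\rho(S)}&\le2(1+\gamma_e)(1+\gamma_{e'})+2(1+\gamma_g)(1+\gamma_{g'})\\
&\le4\cdot2^{\nu(S)}.
\end{align*}
It therefore suffices to find $T$ with $\rho_T(S)\ge F_\nu$ for all $S$. Note that $\rho_T(S)\ge a_e$ for every $e\in\partial S\cap\partial T$.

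If $a_{AB}\ge F_\nu$, take $T=\{A\}$. Otherwise each terminal has a link of weight at least $F_\nu$ to a relay. Put
\[
x=a_{A1}+a_{B2},\quad y=a_{A2}+a_{B1},\quad z=a_{AB}+a_{12}.
\]
Then $\nu(\{A,R_1\})=\max\{y,z\}$ and $\nu(\{A,R_2\})=\max\{x,z\}$.

If $x,y\ge F_\nu$, take $T=\{A,B\}$. These two cuts get the values $y$ and $x$. Each of the other two contains an active link of weight at least $F_\nu$.

If $y<F_\nu$, then $z,a_{A1},a_{B2}\ge F_\nu$. Take $T=\{A,R_2\}$. The cut $\{A,R_1\}$ gets the value $z$, and every other cut contains one of the active links $AR_1$ and $R_2B$. The case $x<F_\nu$ is symmetric.
\end{IEEEproof}

\subsection{Outer Bound for Many Relays}
We next build networks in which every schedule is poor. They contain $d$ systems of paths of very different strengths. Full-duplex nodes can use all the systems at once, but no state suits many of them.

\begin{theorem}\label{thm:bad}
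For every integer $d\ge3$ there is a network with $d^{2d}$ relays for which
\[
F_\nu\ge d-1,\qquad D_\nu\le\frac{d+1}{d-2}\Big(\frac d4+3\sqrt d\Big).
\]
\end{theorem}
\begin{IEEEproof}
\emph{Construction.} Number the relays $0,\dots,N-1$, where $N=d^{2d}$. For $0\le j\le d$, divide them into consecutive \emph{$j$-blocks} of size $b_j=d^{2j}$. Put $m_j=db_j$.

For each $j<d$, join the $i$th and $(i+d)$th $j$-blocks, whenever both exist, by an independent uniformly random perfect matching. Give these \emph{level-$j$} links the weight $1/m_j$. The ends of such a link differ by more than $(d-1)b_j$ and less than $(d+1)b_j$, so no pair is joined at two levels. Finally, join $A$ to the first $N/d$ relays and $B$ to the last $N/d$ relays by links of weight $d$.

\emph{Full-duplex value.} A cut crossed by a terminal link has $\nu(S)\ge d$. Consider any other cut. The level-$j$ links form $m_j$ node-disjoint paths from the first $m_j$ relays to the last $m_j$ relays, and $m_j\le N/d$. So $\partial S$ contains a matching $P_j$ of exactly $m_j$ level-$j$ links.

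Delete from $P_j$ every link that meets a link of some $P_i$ with $i<j$. This deletes at most $2\sum_{i<j}m_i\le2m_j/(d^2-1)$ links. The remaining links of all levels form a matching of weight at least $d-2d/(d^2-1)\ge d-1$.

\emph{Directed cuts.} For a set $T$ of relays, let $J(T)$ count the relay links $uv$ with $u<v$, $u\in T$ and $v\notin T$. Let $\tau_j(x)$ be the density of $T$ in the $j$-block containing $x$. Then
\[
\E J(T)=\sum_{j<d}\ \sum_{x<N-m_j}\tau_j(x)\big(1-\tau_j(x+m_j)\big).
\]
Put $g_j=\tau_j-\tau_{j+1}$. For each $j$, at most $N/d$ values of $x$ have $x$ and $x+m_j$ in different $(j+1)$-blocks. For all other $x$, the summand is at most
\[
\tfrac14+|\tau_j(x)-\tau_j(x+m_j)|\le\tfrac14+|g_j(x)|+|g_j(x+m_j)| .
\]
The partitions are nested, so the $g_j$ are orthogonal and
\[
\sum_{j,x}g_j(x)^2=\sum_x\big(\tau_0(x)-\tau_d(x)\big)^2\le N/4 .
\]
By Cauchy--Schwarz, $\sum_{j,x}|g_j(x)|\le N\sqrt d/2$. Hence
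\[
\E J(T)\le N(d/4+1+\sqrt d).
\]

Reveal the at most $dN$ relay links one at a time. The conditional laws for two choices of the next partner are coupled by exchanging two partners in one matching. This changes $J(T)$ by at most 1. By Azuma's inequality, $J(T)$ exceeds its mean by $N\sqrt{2d}$ with probability at most $e^{-N}$. There are $2^N$ sets $T$, so we can fix the matchings such that
\begin{equation}\label{eq:dicut}
J(T)\le N(d/4+3\sqrt d)\quad\text{for all }T .
\end{equation}

\emph{Half-duplex value.} Consider the cuts $S_t=\{A,0,\dots,t-1\}$ with $N/d\le t\le N-N/d$. There are at least $N(1-2/d)$ of them, and no terminal link crosses any of them. A level-$j$ link crosses at most $(d+1)b_j=(1+1/d)m_j$ of them. So, in every state,
\[
\sum_t\nu_T^+(S_t)\le(1+1/d)\,J(T\setminus\{A,B\}).
\]
Averaging over $t$ and over the schedule, and using (\ref{eq:dicut}), gives the bound on $D_\nu$.
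\end{IEEEproof}

\subsection{Achievable Rates for Many Relays}
We now show that no network is worse than these, up to a constant factor in the excess. We need a lower bound on maximum cuts. Its vectors and rounding estimate are adapted from \cite{CKLMST}. The additional step is to control triangles through a metric. For a function on links and a set $E$ of links, we write $w(E)=\sum_{e\in E}w_e$.

\begin{lemma}\label{lem:cut}
Let $(V,E)$ be a simple graph with numbers $f_e>0$. Suppose that for every $e\in E$, the links $e'$ adjacent to $e$ with $f_{e'}\le f_e$ satisfy $\sum f_{e'}\le8f_e$. Let $p$ be a nonnegative symmetric function on pairs of nodes that satisfies the triangle inequality. Put
\[
w_e=f_ep_e,\quad s_v=\Big(\sum_{e\ni v}w_e^2\Big)^{1/2},\quad\sigma=\sum_vs_v,
\]
with $w=0$ outside $E$. Then some $T\subseteq V$ has
\[
w(\partial T)\ge w(E)/2+\sigma/320 .
\]
\end{lemma}
\begin{IEEEproof}
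Discard the links with $w_e=0$, and then the isolated nodes. Put $q_{uv}=w_{uv}^2(1/s_u+1/s_v)$, so that $q(E)=\sigma$. We first show that
\begin{equation}\label{eq:tri}
Q:=\sum_{uv\in E}w_{uv}\sum_z\frac{w_{uz}w_{vz}}{s_us_v}\le16\sigma .
\end{equation}
Consider a triangle with links $e_1=uv$, $e_2=vz$ and $e_3=uz$, labelled so that $e_3$ has the smallest $f$. Abbreviate $w_{e_i},f_{e_i},q_{e_i}$ to $w_i,f_i,q_i$. The triangle contributes $w_1w_2w_3\Lambda$ to $Q$, where
\[
\Lambda=\frac1{s_us_v}+\frac1{s_us_z}+\frac1{s_vs_z}.
\]
The triangle inequality for $p$ gives
\[
w_3\le(f_3/f_1)w_1+(f_3/f_2)w_2 .
\]
Since $w_2\le\min\{s_v,s_z\}$, we have $w_2\Lambda\le2/s_u+1/s_v$, and so $w_1^2w_2\Lambda\le2q_1$. Likewise $w_2^2w_1\Lambda\le2q_2$. The contribution is therefore at most
\[
2(f_3/f_1)q_1+2(f_3/f_2)q_2 .
\]
Two adjacent links lie in at most one triangle. By the hypothesis on $f$, the total coefficient of each $q_e$ is at most 16. This proves (\ref{eq:tri}).

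Let $\beta=1/(16\pi)$, and let $\mathbf 1_v$ denote the standard basis vectors of $\mathbb R^V$. Define the unit vectors
\[
y_v=\frac1{\sqrt{1+\beta^2}}\Big(\mathbf 1_v-\beta\sum_u\frac{w_{uv}}{s_v}\mathbf 1_u\Big).
\]
For $uv\in E$ we have $\langle y_u,y_v\rangle=\xi-\eta$, where
\[
\xi=\frac{\beta^2}{1+\beta^2}\sum_z\frac{w_{uz}w_{vz}}{s_us_v},\qquad
\eta=\frac{\beta}{1+\beta^2}\,\frac{q_{uv}}{w_{uv}}
\]
both lie in $[0,1]$. Let $T$ consist of the nodes whose vectors lie on one side of a uniformly random hyperplane \cite{GW}. Then
\[
\Pr\{uv\in\partial T\}=\frac12-\frac{\arcsin(\xi-\eta)}\pi\ge\frac12-\frac\xi2+\frac\eta\pi ,
\]
because $\arcsin x\le\pi x/2$ for $x\ge0$ and $\arcsin x\le x$ for $x\le0$. Summing over the links,
\[
\E w(\partial T)-\frac{w(E)}2\ge\frac{\beta\sigma/\pi-\beta^2Q/2}{1+\beta^2}\ge\frac{\sigma}{32\pi^2(1+\beta^2)} .
\]
The last denominator is less than 320.
\end{IEEEproof}

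\begin{theorem}\label{thm:good}
For every network with $n\ge4$ nodes,
\[
U_\nu\ge\big(\tfrac12+10^{-6}\varepsilon_n\big)F_\nu .
\]
\end{theorem}
\begin{IEEEproof}
The claim is trivial if $F_\nu=0$. Otherwise scale the weights so that $F_\nu=1$, and put $\Delta=U_\nu-1/2$. By the minimax theorem, there is a random cut $S$ such that
\begin{equation}\label{eq:dual}
\E_S\,\nu_T(S)\le\tfrac12+\Delta\quad\text{for every state }T .
\end{equation}

\emph{Step 1: If $\Delta$ is small, the random cut is nearly a minimum cut and nearly a matching.} For each cut $S$, fix a maximum-weight matching $M$ in $\partial S$. Let $M'$ be a maximum-weight matching in $\partial S\setminus M$, and put
\[
L=L(S)=\nu(S)-1+2a(M').
\]
Let $T$ be uniform. Take the links of $M$ that go from $S\cap T$ to $S^c\setminus T$. Add the links of $M'$ that do so and meet none of those already taken. The result is a matching. A link of $M$ is taken with probability $1/4$. A link of $M'$ is taken with probability at least $1/16$, since it suffices to prescribe the modes of its two ends and of their partners in $M$.

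The same argument applies to $\nu_T^-(S)$. Since $\nu(S)\ge1$,
\[
\E_T\,\nu_T(S)\ge\frac{\nu(S)}2+\frac{a(M')}8\ge\frac12+\frac L{16}.
\]
Comparing with (\ref{eq:dual}), we obtain
\begin{equation}\label{eq:L}
\E_SL\le16\Delta .
\end{equation}

\emph{Step 2: A flow.} Replace each link by two opposite arcs. Consider flows $f$ from $A$ to $B$ such that
\begin{equation}\label{eq:poly}
f(E')\le\max_{e\in E'}a_e
\end{equation}
whenever the arcs of $E'$ all leave one node or all enter one node. The right side, taken as zero for the empty set, is monotone and submodular in $E'$.

The polymatroidal max-flow min-cut theorem \cite{LM} (see also \cite{CKRV}) therefore applies. It says that the largest flow value is the minimum of
\[
\sum_v\max\{a_e:\ e\text{ is assigned to }v\}
\]
over all cuts $S$ and all assignments of each arc from $S$ to $S^c$ to one of its ends. The links of a matching are assigned to distinct nodes, so this minimum is at least $F_\nu=1$.

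After removing cycles and scaling down, we have an acyclic flow of value 1 satisfying (\ref{eq:poly}). Each link $e$ is used in at most one direction, and carries $f_e\le\min\{1,a_e\}$.

\emph{Step 3: The flow nearly saturates $M$.} Fix $S$. Let $m$ and $r$ be the flow from $S$ to $S^c$ on $M$ and outside $M$, respectively. Let $b$ be the flow from $S^c$ to $S$. Then $m+r-b=1$.

Among the links contributing to $r$, repeatedly pick one of largest weight, and delete it together with the links adjacent to it. By (\ref{eq:poly}), picking $e$ deletes flow at most $2a_e$. The picked links form a matching, so $r\le2a(M')\le L$. Also,
\[
(\nu(S)-m)+b=\nu(S)-1+r\le L,
\]
and both terms on the left are nonnegative. Therefore
\begin{equation}\label{eq:sat}
\sum_{e\in M}(a_e-f_e)\le L,\qquad f(\partial S\setminus M)\le2L .
\end{equation}
For $K\ge1$, define the set of nearly saturated links
\[
E_K=\{e:\ f_e>0,\ a_e-f_e\le f_e/K\}.
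\]
A link outside $E_K$ has $f_e\le K(a_e-f_e)$. Since $f(\partial S)\ge1$, it follows from (\ref{eq:sat}) that
\begin{equation}\label{eq:heavy}
f(M\cap E_K)\ge1-(K+2)L .
\end{equation}

\emph{Step 4: A good state.} We apply Lemma \ref{lem:cut} to $(V,E_1)$, with $p_{uv}=\Pr\{S\text{ separates }u\text{ and }v\}$. This $p$ satisfies the triangle inequality. To check the hypothesis on $f$, fix $e\in E_1$. Any $e'\in E_1$ with $f_{e'}\le f_e$ has $a_{e'}\le2f_e$. Group those adjacent to $e$ by the shared end, and by whether their flow enters or leaves it. By (\ref{eq:poly}), each of the four groups carries at most $2f_e$.

By (\ref{eq:L}) and (\ref{eq:heavy}),
\[
w(E_1)=\E_Sf(\partial S\cap E_1)\ge1-48\Delta .
\]
For the state $T$ given by the lemma, (\ref{eq:match}) and (\ref{eq:sat}) yield
\[
\nu_T(S)\ge f(M\cap\partial T)\ge f(\partial S\cap\partial T\cap E_1)-2L .
\]
Taking expectations and using (\ref{eq:dual}),
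\[
\frac12+\Delta\ge w(\partial T)-32\Delta\ge\frac12-56\Delta+\frac\sigma{320}.
\]
Hence
\begin{equation}\label{eq:sigma}
\Delta\ge\sigma/18240 .
\end{equation}

\emph{Step 5: Each node meets few scales.} Put $K=(\log n)^{1/4}>1$ and
\[
E^*=\{e\in E_K:\ f_e\ge1/n\}\subseteq E_1 .
\]
Since $|M|\le n/2$, the links of $M$ with $f_e<1/n$ carry at most $1/2$. By (\ref{eq:L}) and (\ref{eq:heavy}),
\[
w(E^*)\ge\tfrac12-16(K+2)\Delta .
\]
Suppose that distinct $e,e'\in E^*$ both enter, or both leave, the same node, with $a_{e'}\le a_e$. Then (\ref{eq:poly}) gives $f_{e'}\le a_e-f_e\le f_e/K$. All flows on $E^*$ lie in $[1/n,1]$, so every degree in $E^*$ is at most
\[
2+\frac{2\log n}{\log K}\le\frac{10}{\varepsilon_n^2}.
\]
Cauchy--Schwarz at each node now gives $\sigma\ge2w(E^*)\varepsilon_n/\sqrt{10}$.

If $16(K+2)\Delta\le1/4$, then $w(E^*)\ge1/4$, and (\ref{eq:sigma}) gives $\Delta\ge10^{-6}\varepsilon_n$. Otherwise $\Delta>1/(192K)\ge\varepsilon_n/384$, because $K\varepsilon_n\le2$ for all $n\ge4$.
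\end{IEEEproof}

\subsection{Worst-case Loss}
Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,c'>0$ such that the following hold for all $n\ge4$ and $0<\delta<1$. The phases are random, and $\kappa$ is as in (\ref{eq:generic}).

(a) For every choice of link SNRs, with probability at least $1-\delta$,
\begin{gather*}
(\tfrac12+c\varepsilon_n)\Cf-2\kappa\le\Cs\le\Cf+2\kappa,\\
\Ch\ge(\tfrac14+c\varepsilon_n)\Cf-2\kappa .
\end{gather*}

(b) For every $C_0>0$ there are link SNRs such that, with probability at least $1-\delta$, we have $\Cf\ge C_0$ and
\begin{align*}
\Cs&\le(\tfrac12+c'\varepsilon_n)\Cf+2\kappa,\\
\Ch&\le(\tfrac14+c'\varepsilon_n)\Cf+2\kappa .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Part (a) follows from Theorems \ref{thm:upper} and \ref{thm:good}, together with (\ref{eq:UD}) and (\ref{eq:generic}).

For (b), first let $n\ge3^6+2$, and let $d$ be the largest integer with $d^{2d}+2\le n$. Then $d=\Omega(\log n/\log\log n)$. Add isolated relays to the network of Theorem \ref{thm:bad} until it has $n$ nodes. It satisfies $D_\nu/F_\nu\le1/4+O(\varepsilon_n)$, and so $U_\nu/F_\nu\le1/2+O(\varepsilon_n)$ by (\ref{eq:UD}). Both ratios are also at most 1.

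Multiplying all weights by a common factor preserves the ratios and makes $F_\nu$ as large as we wish. Now apply (\ref{eq:generic}). The finitely many smaller values of $n$ are covered by any network with $F_\nu>0$, after increasing $c'$.
\end{IEEEproof}

In particular, the constants in Proposition \ref{prop:uniform}, which hold for all gains, cannot be improved uniformly in $n$.

\section{Examples and Comparisons}
The networks of Theorem \ref{thm:bad} are very large, so we close with small examples. When weights are listed, they are in units of $t$ bits with $t\to\infty$, and bounded terms are ignored.

\subsection{Basic Diamond Channel}
It was suggested in \cite{PBT} that state 14 would be important for approaching the outer bound. By Theorem \ref{thm:basic}, states 13 and 14 alone achieve the sum capacity to within a constant. State 14 is also necessary in general.

Let $a_{A1}=a_{B2}=2$ and $a_{A2}=a_{B1}=1$, so that $\Cs=2$. Suppose that a protocol never uses state 14 and spends a fraction $m$ of the time outside state 13. Every state other than these two has an inactive link. The average of $\nu_T$ over the cuts $\{A\}$, $\{A,R_1\}$ and $\{A,R_1,R_2\}$ is then at most $5/3$. So $R_a+R_b\le2-m/3$. The terminals are silent in state 13, so also $R_a+R_b\le4m$. The sum rate is therefore at most $24/13$.

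\subsection{Two Interfering Relays with a Direct Link}
Let $h_{A1}=h_{B2}=P$, and let the other four gains equal $\sqrt P$. The cut $\{A,R_1\}$ has a rank-one matrix, so $F_\rho\le\log(1+4P)$. The state $\{A,B\}$ gives $\rho_T(S)\ge2\log P$ for every cut. With Theorem \ref{thm:upper} and (\ref{eq:approx}), this shows that $\Cs/\Cf\to2$ as $P\to\infty$. The factor 2 is thus sharp, and the bound $\Cs\le\Cf+2\kappa$ needs its assumption on the phases.

\subsection{Three Relays}
Consider the five-cycle with
\[
a_{A1}=a_{B3}=2,\qquad a_{B1}=a_{A2}=a_{23}=1 .
\]
Its bipartite subgraphs are forests, so every minor in Lemma \ref{lem:phase} has at most one nonzero term. Hence $\rho=\nu+O(1)$ for all phases.

The four cuts $\{A\}$, $\{A,R_1\}$, $\{A,R_1,R_2\}$ and $\{A,R_1,R_2,R_3\}$ have value 2, and the others have value at least 3. Thus $F_\nu=2$. Every state leaves some link of the odd cycle inactive, and this lowers one of the four cuts by at least 1. So $U_\nu\le7/4$.

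Conversely, use equally often four states whose only inactive links are $AR_1$, $AR_2$, $R_2R_3$ and $R_3B$, respectively. The four cuts get $7/4$, and the others get at least $9/4$. Hence $\Cs/\Cf\to7/8$, and Theorem \ref{thm:two} does not extend to three relays.

\subsection{Five Relays with One-way Traffic}
Rename the terminals $A$ and $B$ of the five-cycle as $R_4$ and $R_5$. Attach new terminals by links $AR_4$ and $R_5B$ of weight 2. Again $F_\nu=2$, and the phases play no role.

Let $u$ and $v$ indicate whether $R_4$ and $R_5$ transmit. Maximize the sum of $\nu_T^+$ over the four cuts above with respect to the modes of $R_1,R_2,R_3$. For $(u,v)=(1,0),(1,1),(0,0),(0,1)$, it is at most $6,3,4,1$, respectively. Now add
\[
\nu_T^+(\{A\})+\tfrac32\,\nu_T^+(V\setminus\{B\})\le2(1-u)+3v .
\]
The total is at most 6 in every state, and the cuts have total multiplicity $13/2$. So $D_\nu\le12/13$, and the limiting ratio $\Ch/\Cf$ is at most $6/13$. Five relays are enough for half-duplex operation to cost more than a factor of two.

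\section{Conclusions}
We compared half-duplex two-way relaying with full-duplex one-way relaying in reciprocal single-antenna Gaussian networks, up to gaps independent of the SNRs. Mixing the two flows recovers the whole half-duplex loss when the relays do not interfere, or when there are only two of them. With many interfering relays, one-way traffic may retain only about a quarter of the full-duplex capacity, and two-way traffic only about half. For random phases, the worst-case excess over these fractions has the exact order $\sqrt{\log\log n/\log n}$.

For adversarially chosen phases we have proved that the constants $1/4$ and $1/2$ are sharp, but we have not determined the order of the excess. Cut values are then no longer governed by matchings, so the flow argument of Theorem \ref{thm:good} does not apply.

\end{document}
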